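# The Minimum Churn of Fair Post-Processing: Two Groups versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Transporting scores to a Wasserstein-barycenter gives an optimal classifier under demographic parity (DP), and its finite-sample version is nearly fair and nearly optimal. We ask how far these guarantees can be extended to individual decisions. The *churn* of a post-processor is the expected fraction of decisions that change when it is refitted on a fresh sample. Consider calibrated scores, $k$ classes, a fixed number of groups, and $n\gtrsim k/\varepsilon^2$ samples per group, where $\varepsilon$ is a small tolerance on the expected excess error and DP gap. We determine the minimax churn up to logarithmic factors. With two groups it is $\sqrt{(k/n)\min\{k,1/\varepsilon\}}$. With three or more groups and $\varepsilon\ge 2^{-k/6}$, it is $\varepsilon^{-1}\sqrt{k/n}$. Thus at tolerance of order $\sqrt{k/n}$, two groups admit churn $\tilde O((k/n)^{1/4})$, whereas three groups force worst-case churn $\Omega(1/\sqrt{\ln n})$ until $n$ is exponential in $k$. The lower bounds apply to every algorithm, even when the Bayes regressor is known and the runs share a random seed. One convex program attains both upper bounds.

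## 1 Introduction

Group fairness criteria constrain how often each decision is made, but not who receives it. Two classifiers can be equally fair and equally accurate and still treat many people differently. If both came from one procedure run on two samples of the same population, those people's outcomes were decided by sampling noise. Such arbitrariness is well documented in fair classification (Cooper et al., 2024), and fairness interventions can make it worse (Long et al., 2023).

Post-processing for demographic parity (DP) is a setting in which the contribution of the fairness constraint can be isolated. When the Bayes regressor is known, the best unconstrained classifier needs no data, so it never changes between runs. The best fair classifier does need data. Xian, Yin, and Zhao (2022) showed that it transports each group's scores to a Wasserstein-barycenter on the vertices of the simplex. They estimate the transports by a linear program and bound the resulting excess error and DP gap.

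We study how much stability of individual decisions can be added to guarantees of this kind. We measure instability by *churn*, the expected disagreement between two runs on independent samples. Let there be $m$ groups, $k$ classes and $n$ samples per group, and let $\varepsilon$ bound the expected excess error plus DP gap. Under the assumptions listed in Table 1, we show that:

1. With two groups, every post-processor has worst-case churn $\Omega(\sqrt{(k/n)\min\{k,1/\varepsilon\}})$ (Theorem 1).
2. With three or more groups and $\varepsilon\ge2^{-k/6}$, the lower bound rises to $\tilde\Omega(\varepsilon^{-1}\sqrt{k/n})$ (Theorem 2).
3. For fixed $m$, a regularized barycenter program matches both bounds up to logarithmic factors, with no margin or density condition (Theorem 6).
4. The unregularized linear program is polynomially worse. With two groups, large $k$ and $n$ a large constant times $k^2$, it can have constant churn, although $\tilde O(k^{-1/4})$ is attainable at tolerance $O(\sqrt{k/n})$ (Proposition 5).

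**Table 1:** Minimum churn in units of $\sqrt{k/n}$, up to absolute constants. Scores are calibrated, $\varepsilon\le1/1200$, and $n\ge Cm^2k/\varepsilon^2$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $m=2$, $\varepsilon\le 1/k$ | $\sqrt k$ | $\sqrt k$ |
| $m=2$, $\varepsilon\ge 1/k$ | $1/\sqrt{\varepsilon}$ | $\sqrt{(\ln k)/\varepsilon}$ |
| $m\ge3$, $\varepsilon\ge2^{-k/6}$ | $1/(\varepsilon\sqrt{\ln(1/\varepsilon)})$ | $m\sqrt{\ln k}/\varepsilon$ |

### 1.1 Related Work

**Fair Post-Processing.** Later analyses cover other criteria, attribute-blind prediction and entropic smoothing (Xian and Zhao, 2024; Chzhen et al., 2024; Zhang et al., 2026). Their guarantees concern risk and unfairness. Long et al. (2023) and Cooper et al. (2024) reduce the arbitrariness of binary fair classifiers by ensembling. We know of no earlier minimax rate for the churn of DP post-processing.

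**Replicability.** The term churn is from Milani Fard et al. (2016). The closest theory is that of Hopkins, Impagliazzo, and Ye (2025), which relaxes the replicability of Impagliazzo et al. (2022). They show that $\rho$-approximately replicable agnostic learning in VC dimension $d$ needs $\tilde\Omega(d/(\varepsilon^2\rho^2))$ samples, and that ensembling matches this for large $d$. Their hard instances hide biased coins in the labels. That is impossible here, because the law of the label given the score is known. Theorem 2 shows that the DP constraint alone recreates the same dependence on $\varepsilon$ and $\rho$ with three groups. Theorem 1 shows that two groups escape it: $\tilde O(k/\varepsilon^2+k/(\varepsilon\rho^2))$ samples suffice for churn $\rho$.

**Optimal Transport.** Pooladian et al. (2023) estimate semi-discrete transport maps, and Carlier et al. (2022) bound the sensitivity of barycenters, both under regularity assumptions. Lin et al. (2020) show that the fixed-support barycenter program, a flow problem for two measures, loses total unimodularity for three. Our separation is a statistical counterpart that holds for all approximate solutions. Our three-group instance adapts the repeated-doubling idea of De Loera and Onn (2006).

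## 2 Preliminaries

Let $\Delta_k$ be the probability simplex with vertices $e_1,\dots,e_k$, and let $d_{\rm TV}(p,p')=\frac12\|p-p'\|_1$. For $p\in\mathbb R^k$ and $B\subseteq[k]$, write $p(B)=\sum_{i\in B}p_i$. The letters $c,C$ denote positive absolute constants.

The score $s\in\Delta_k$ of an individual is assumed to be calibrated within each group, as the Bayes regressor is. That is, given the score and the group, the label is $i$ with probability $s_i$. An *instance* is a tuple $r=(r_1,\dots,r_m)$ of score distributions. It is *continuous* if each $r_a$ has a density on $\Delta_k$.

A randomized classifier $h$ consists of maps $h_a:\Delta_k\to\Delta_k$ that give the output probabilities in each group. Set

$$q_a(h)=\mathbb E_{r_a}[h_a(s)],\qquad \mathrm{Err}(h)=\sum_{a}\mathbb E_{r_a}[1-\langle s,h_a(s)\rangle],$$

$$\mathrm{DPGap}(h)=\max_{a,b}d_{\rm TV}(q_a(h),q_b(h)).$$

Let $\mathrm{Err}^*$ be the minimum error among classifiers with zero DP gap. By Xian et al. (2022, Theorem 1),

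$$\mathrm{Err}^*=\tfrac12\min_q\sum_aW_1(r_a,q),\tag{1}$$

where $q$ ranges over distributions on the vertices and $W_1$ uses the $\ell_1$ metric.

**Definition 1** (Regret). Let $\mathrm{Reg}(h)=(\mathrm{Err}(h)-\mathrm{Err}^*)_++\mathrm{DPGap}(h)$. A *post-processor* is a possibly randomized map from $n$ i.i.d. scores per group to a classifier. It is *$\varepsilon$-accurate* if $\mathbb E\,\mathrm{Reg}(h)\le\varepsilon$ on every continuous instance.

**Definition 2** (Churn). Let $h,h'$ be the outputs of a post-processor on two independent samples. The runs may use a shared seed as well as private randomness. The churn is

$$\mathbb E\Big[\frac1m\sum_a\mathbb E_{s\sim r_a}\,d_{\rm TV}(h_a(s),h_a'(s))\Big].$$

Let $\mathrm{Churn}^*_{m,k}(n,\varepsilon)$ be the infimum, over $\varepsilon$-accurate post-processors, of the worst churn on a continuous instance.

The TV distance is the least disagreement probability under any coupling, so the randomness that a classifier uses at prediction time is not counted as churn.

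**Offset Classifiers.** For $\psi\in\mathbb R^k$ and $\tau>0$, let $g^\tau_\psi(s)=\mathrm{softmax}((s+\psi)/\tau)$. Let $g^0_\psi(s)=e_{\arg\max_i(s_i+\psi_i)}$, with ties going to the smallest index. The maps $g^0_\psi$ form the class $\mathcal G_k$ of Xian et al. (2022).

## 3 The Minimum Churn of Fair Classification

Our main results are the following.

**Theorem 1** (Two Groups). *Let $k\ge2$, $0<\varepsilon\le1/1200$ and $n\ge Ck/\varepsilon^2$. Then*

$$c\sqrt{\frac kn\min\Big\{k,\frac1\varepsilon\Big\}}\ \le\ \mathrm{Churn}^*_{2,k}(n,\varepsilon)\ \le\ C\sqrt{\frac kn\min\Big\{k,\frac{\ln k}\varepsilon\Big\}}.$$

**Theorem 2** (Three or More Groups). *Let $m\ge3$, $2^{-k/6}\le\varepsilon\le1/1200$ and $n\ge Cm^2k/\varepsilon^2$. Then*

$$\frac c\varepsilon\sqrt{\frac{k}{n\ln(1/\varepsilon)}}\ \le\ \mathrm{Churn}^*_{m,k}(n,\varepsilon)\ \le\ \frac{Cm}\varepsilon\sqrt{\frac{k\ln k}n}.$$

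**Remarks.** First, for fixed $m$ the required sample size has the order needed to learn one distribution on $k$ points to TV distance $\varepsilon$.

Second, take $\varepsilon=C_0\sqrt{k/n}$ for a large fixed $C_0$, with $n/k$ large. For two groups, the minimum churn is $\min\{(k/n)^{1/4},k/\sqrt n\}$ up to a factor $O(\sqrt{\ln k})$. For three groups, it is $\Omega(1/\sqrt{\ln n})$ for all $n\le2^{k/3}$. So with three groups, an algorithm whose regret falls at the parametric rate gains almost no worst-case stability from more data in this range.

We prove the lower bounds in this section and the upper bounds in Section 4.

### 3.1 Partition Instances

Give each group $a$ a partition $\mathcal P_a$ of $[k]$ into blocks of size at most three, with $\mathcal P_a=\mathcal P_1$ for $a\ge4$. Let $u_B\in\Delta_k$ be uniform on $B$. For $q\in\Delta_k$ and $d\in\mathbb R^k$, define

$$r_a[q]=\sum_{B\in\mathcal P_a}q(B)\,\delta_{u_B},\qquad \|d\|_{\mathcal P}=\sum_{a\le\min\{m,3\}}\ \sum_{B\in\mathcal P_a}|d(B)|.$$

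On these instances, low regret forces a classifier to approximately solve a linear system.

**Lemma 3.** *On the instance $r[q]$, every classifier $h$ and group $b$ satisfy $\|q_b(h)-q\|_{\mathcal P}\le6\,\mathrm{Reg}(h)$.*

If the system is poorly conditioned, the classifier must respond strongly to small changes in the population. It must then respond to sampling noise too. The next lemma makes this precise, using an interpolation in the spirit of the coin lower bound of Impagliazzo et al. (2022).

**Lemma 4.** *Let $\{q^t:t\in[-1,1]^J\}\subseteq\Delta_k$, and let $\theta:\Delta_k\to\mathbb R^J$ satisfy $\theta(q^t)=t$. Suppose that for some $I,\Lambda>0$:*

- *(a) $r_1[q^t]$ does not depend on $t$;*
- *(b) $\sum_a\mathrm{KL}(r_a[q^t]\,\|\,r_a[q^{t'}])\le I(t_j-t'_j)^2$ whenever $t,t'$ differ only in coordinate $j$;*
- *(c) $\frac1J\|\theta(p)-\theta(p')\|_1\le\min\{24\|p-p'\|_1,\ \Lambda\|p-p'\|_{\mathcal P}\}$ for all $p,p'\in\Delta_k$.*

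*If $0<\varepsilon\le\min\{1,1/(48\Lambda)\}$, then $\mathrm{Churn}^*_{m,k}(n,\varepsilon)\ge c\min\{1,(nI)^{-1/2}\}$.*

Both lemmas are proved in Appendix A. Each construction below consists of $J$ disjoint copies of a gadget. We describe copy $j$ and omit $j$ from the names of its classes. Unused classes have mass zero and form singleton blocks. Throughout, $d=p-p'$.

### 3.2 Two Groups: Accumulation Along a Path

*Proof of the lower bound in Theorem 1.* Put

$$L=\min\{\lfloor k/2\rfloor,\lfloor1/(768\varepsilon)\rfloor\},\qquad J=\lfloor k/(2L)\rfloor,\qquad \omega=1/(2LJ).$$

The gadget has classes $(i,+)$ and $(i,-)$ for $i\in[L]$. Group 1 has the blocks $A_i=\{(i,+),(i,-)\}$. Group 2 has the blocks $B_i=\{(i,-),(i+1,+)\}$ for $0\le i\le L$, where nonexistent classes are dropped. Let $b_i=\min\{i,L+1-i\}/(2L)$ for $0\le i\le L+1$, and define

$$q^t(i,\pm)=\omega(1\pm t_jb_i),\qquad \theta_j(p)=\frac{\sum_{i=1}^L(p(i,+)-\omega)}{\omega\sum_{i=1}^Lb_i}.$$

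Each $A_i$ has mass $2\omega$, which gives (a).

Since $b_i\le1/2$, each $B_i$ has mass at least $\omega/2$. Its derivative in $t_j$ is $\omega(b_{i+1}-b_i)$, of magnitude at most $\omega/(2L)$. Bounding KL by $\chi^2$ and summing over the $L+1\le 2L$ blocks gives (b) with $I=\omega/L=1/(2L^2J)$.

For (c), the bound $\sum_ib_i\ge L/8$ gives $|\theta_j(p)-\theta_j(p')|\le16J\sum_i|d(i,+)|$. Moreover,

$$d(i,+)=\sum_{i'=0}^{i-1}d(B_{i'})-\sum_{i'=1}^{i-1}d(A_{i'}).\tag{2}$$

Hence (c) holds with $\Lambda=16L$. Lemma 4 applies, and $1/I\ge kL/2\ge ck\min\{k,1/\varepsilon\}$. The assumption on $n$ lets us drop the minimum with 1. ∎

### 3.3 Three Groups: Repeated Doubling

The path spends $\Theta(\Lambda)$ classes to amplify a perturbation by $\Lambda$. With a third group, $O(\log\Lambda)$ classes are enough.

*Proof of the lower bound in Theorem 2.* Put $L=\lfloor\log_2(1/(576\varepsilon))\rfloor$, so that $1\le L\le k/6$. Let $J=\lfloor k/(6L)\rfloor$ and $\omega=1/(12J(2^L-1))$. The gadget has classes $(l,\pm,i)$ for $0\le l<L$ and $i\in\{1,2,3\}$. The blocks are as follows.

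- Group 1 has the pairs $\{(l,+,i),(l,-,i)\}$.
- Group 2 has the pairs $\{(l,+,i),(l,-,i+1)\}$, with $i+1$ read cyclically.
- Group 3 has the triples $\{(l,\pm,1),(l,\pm,2),(l+1,\mp,3)\}$ for $l\le L-2$, the pairs $\{(L-1,+,i),(L-1,-,i)\}$ for $i=1,2$, and the two singletons $\{(0,\pm,3)\}$.

Define

$$q^t(l,\pm,i)=\omega2^l(1\pm t_j)+\frac{\mathbb 1(l=0,\,i=3)}{4J},\qquad \theta_j(p)=\frac{p(L-1,+,1)}{\omega2^{L-1}}-1.$$

Each gadget has total mass $1/J$. The parameter $t_j$ cancels in every pair and every triple, which gives (a). Each singleton has mass at least $1/(4J)$ and derivative $\pm\omega$. Since $8J\omega^2\le1/(J4^L)$, condition (b) holds with $I=1/(J4^L)$.

For (c), note that $\omega2^{L-1}\ge1/(24J)$, so $|\theta_j(p)-\theta_j(p')|\le24J|d(L-1,+,1)|$. Let $M_l$ be the largest $|d(\cdot)|$ on level $l$, with $M_{-1}=0$. Let $E_l$ be the sum of $|d(B)|$ over the six pairs of groups 1 and 2 on level $l$, together with the block of group 3 that contains $(l,+,3)$.

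That last block bounds $|d(l,+,3)|$ by $2M_{l-1}+|d(B)|$. The six pairs form a cycle through the level, which carries the bound to the other five classes. Therefore

$$M_l\le2M_{l-1}+E_l,\qquad\text{so}\qquad M_{L-1}\le2^{L-1}\sum_lE_l.$$

This gives (c) with $\Lambda=12\cdot2^L$. Lemma 4 applies, and $1/I=J4^L\ge ck/(\varepsilon^2\ln(1/\varepsilon))$. The minimum with 1 can again be dropped. ∎

### 3.4 The Churn of the Linear Program

On a single long path, the empirical barycenter program propagates sampling noise from one end to the other.

**Proposition 5.** *For $k\ge C$ and $n\ge Ck^2$, there is a continuous two-group instance on which Algorithm 2 of Xian et al. (2022) has churn at least $ck/\sqrt n$.*

At $n=\lceil Ck^2\rceil$ this churn is constant. At the same sample size, Theorem 1 gives regret $O(\sqrt{k/n})$ with churn $O(k^{-1/4}\sqrt{\ln k})$.

## 4 An Algorithm with Near-Minimum Churn

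To limit how far noise propagates, we allow each sample point to change its weight by a factor of $e^{\pm\lambda}$. Let $\varphi(x)=\tau\ln\sum_ie^{x_i/\tau}$.

> **Algorithm 1:** Post-process for DP with low churn
>
> **Input:** scores $s_{a,l}$ for $a\in[m]$, $l\in[n]$; parameters $\lambda,\tau\in(0,1/2]$.
>
> 1. Draw independent $U_{a,l}$ uniform on $[0,1]$, and set $w_{a,l}=U_{a,l}^2$.
> 2. Minimize $F(\psi)=\sum_{a,l}w_{a,l}\exp(\lambda\varphi(s_{a,l}+\psi_a))$ over $\mathcal V=\{\psi\in(\mathbb R^k)^m:\sum_a\psi_a=0\}$.
> 3. Return $h_a=g^\tau_{\psi_a}$ for each $a$.

The objective follows the dual form of unbalanced entropic transport (Chizat et al., 2018). The random weights resemble those of the Bayesian bootstrap (Rubin, 1981). In the analysis, they let us exchange one sample point for another along a differentiable path.

Define

$$\Gamma=\min\Big\{k,\sqrt{\tfrac{\ln k}{\lambda\tau}}\Big\}\ \text{ if }m=2,\qquad \Gamma=\tfrac1{\lambda\tau}\ \text{ if }m\ge3.$$

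**Theorem 6** (Finite Sample Regret and Churn). *Let $m,k,n\ge2$. On every instance, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}(h)\le m\big(\tau\ln k+3\lambda+C\sqrt{k/n}\big),$$

*and its churn is at most $C\sqrt{k\Gamma/n}+Cm/n$. The two runs may use the same weights or independent ones.*

*Proof of the upper bounds in Theorems 1 and 2.* Apply Theorem 6 with $\tau=\varepsilon/(3m\ln k)$ and $\lambda=\varepsilon/(9m)$. ∎

### 4.1 Sensitivity as an Electrical Flow

Suppose each group has positive total weight $W_a=\sum_lw_{a,l}$. Then $F$ is coercive on $\mathcal V$, since $\varphi(x)\ge\max_ix_i$. It is strictly convex by the Hessian formula below, so its minimizer is unique.

Write $h_{a,l}=g^\tau_{\psi_a}(s_{a,l})$. At the minimizer, $\nabla_{\psi_a}F$ is the same positive vector for all $a$. Write it as $\lambda Mp$ with $M>0$ and $p\in\Delta_k$, and set $\beta_{a,l}=e^{\lambda\varphi(s_{a,l}+\psi_a)}/M$. The value $\varphi(s+\psi_a)$ varies by at most 1 over $s\in\Delta_k$, so

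$$\sum_lw_{a,l}\beta_{a,l}h_{a,l}=p,\qquad e^{-\lambda}\le W_a\beta_{a,l}\le e^\lambda.\tag{3}$$

With $h=\nabla\varphi$, the Hessian of $e^{\lambda\varphi}$ is

$$\lambda e^{\lambda\varphi}\big[(\tau^{-1}-\lambda)(\operatorname{diag}h-hh^\top)+\lambda\operatorname{diag}h\big].$$

So at the minimizer $\nabla^2F=\lambda MH$, where $H$ is block diagonal with blocks $H_a=\mathcal L_a+\lambda\operatorname{diag}p$. Here $\mathcal L_a$ is the graph Laplacian on $[k]$ with conductances

$$\kappa^a_{ij}=(\tau^{-1}-\lambda)\sum_lw_{a,l}\beta_{a,l}h_{a,l}(i)h_{a,l}(j)>0,\qquad \sum_{j\ne i}\kappa^a_{ij}\le\frac{p_i}\tau.\tag{4}$$

Each $H_a$ is thus an electrical network in which class $i$ leaks to ground with conductance $\lambda p_i$.

Let the columns of $Q$ be a basis of $\mathcal V$, and put $K=Q(Q^\top HQ)^{-1}Q^\top$. Let $D$ be block diagonal with $m$ blocks $\operatorname{diag}p$, and let $\iota_a$ embed $\mathbb R^k$ as the $a$-th block.

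**Lemma 7** (Total Current). *For each group $a$,*

$$\Sigma_a:=\sum_{i<j}\kappa^a_{ij}\,\big\|D^{1/2}K\iota_a(e_i-e_j)\big\|_2\le\sqrt{2k\Gamma}.$$

**Proof Sketch of Theorem 6.** A Poincaré inequality bounds the churn by about $\Sigma_a/\sqrt n$, the total current caused by sampling noise. For general $m$, an energy estimate bounds this current. For $m=2$, the constraint $\psi_2=-\psi_1$ merges the two networks into one, where the maximum principle holds. Current then diffuses. It survives for at most about $1/(\lambda\tau)$ steps, but its net travel is only about the square root of that. This square root separates Theorem 1 from Theorem 2. Full proofs are in Appendix B.

## 5 Conclusion

Even with the Bayes regressor in hand, accuracy and demographic parity force some decisions to depend on the sample. In the ranges covered by Theorems 1 and 2, and for fixed $m$, we determined the worst-case amount up to logarithmic factors. It depends sharply on whether there are two groups or three. The logarithmic factors, the dependence on $m$, and the range $\varepsilon<2^{-k/6}$ for $m\ge3$ are not settled here.

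## A Omitted Proofs from Section 3

*Proof of Lemma 3.* Consider the classifier that, on score $u_B$, outputs $i\in B$ with probability $q_i/q(B)$. It is Bayes optimal and has output distribution $q$ in every group. So $\mathrm{Err}^*$ equals the Bayes error.

Let $\eta_a$ be the probability that $h_a$ outputs a class outside the block of its input. Blocks have size at most three, so $\mathrm{Err}(h)-\mathrm{Err}^*\ge\frac13\sum_a\eta_a$. Coupling the block of the input with the block of the output gives

$$\sum_{B\in\mathcal P_a}|q_a(h)(B)-q(B)|\le2\eta_a.$$

Replacing $q_a(h)$ by $q_b(h)$ adds at most $2\,\mathrm{DPGap}(h)$. Summing over at most three groups finishes the proof. ∎

*Proof of Lemma 4.* Fix an $\varepsilon$-accurate post-processor.

**Step 1: Continuous instances.** Smooth $r[q^t]$ by replacing each score $s$ with $(1-\sigma)s+\sigma U$, where $U$ is uniform on $\Delta_k$ and $\sigma=\varepsilon/(2m)$. Run the post-processor on the smoothed instance to obtain $h$.

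Composing $h$ with the smoothing gives a classifier on $r[q^t]$ with the same output distributions, and with error within $m\sigma$ of that of $h$. By Eq. (1), $\mathrm{Err}^*$ also changes by at most $m\sigma$. So the composed classifier has expected regret at most $2\varepsilon$.

Fix a group $b$ equal to 1 or at least 4, and put $\hat t=\theta(q_b(h))$. By (a), $\hat t$ can be computed from $h$ without knowing $t$. Lemma 3 and (c) give, for every $t$,

$$\tfrac1J\,\mathbb E\|\hat t-t\|_1\le12\Lambda\varepsilon\le\tfrac14.\tag{5}$$

**Step 2: Interpolation.** Let $R=\lceil\sqrt{8nI}\rceil$ and $T=\{-1,-1+2/R,\dots,1\}$, and draw $t$ uniformly from $T^J$. Fix $j$, the other coordinates of $t$, and the shared seed. Given $t_j=x$, let $\mu(x)$ be the mean of $\hat t_j$, and let $v(x)=\mathbb E|\hat t_j-\mu(x)|$.

For adjacent $x,x'\in T$, condition (b) and data processing bound the KL divergence between the samples by $4nI/R^2\le1/2$. By Pinsker's inequality, the two versions of $\hat t_j$ can be coupled to agree with probability at least $1/2$. The triangle inequality on that event gives

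$$|\mu(x)-\mu(x')|\le2(v(x)+v(x')).$$

Hence all values of $\mu$ lie within $2\sum_xv(x)$ of some point $x_0$.

Write $\operatorname{avg}$ for the average over $x\in T$. By symmetry and convexity, $\operatorname{avg}|x-x_0|\ge\operatorname{avg}|x|\ge1/2$. Therefore

$$\tfrac12\le\operatorname{avg}|\mu(x)-x|+2(R+1)\operatorname{avg}v(x).$$

Now average over $j$, the other coordinates and the seed. By Eq. (5), the mean of $v$ is at least $1/(8(R+1))$.

**Step 3: Churn.** Given $t$ and the seed, the estimates $\hat t,\hat t'$ from two runs are i.i.d. By Jensen's inequality, $\frac1J\mathbb E\|\hat t-\hat t'\|_1\ge1/(8(R+1))$. By (c),

$$\mathbb E_{s}\,d_{\rm TV}(h_b(s),h'_b(s))\ge\tfrac12\|q_b(h)-q_b(h')\|_1\ge\frac{\|\hat t-\hat t'\|_1}{48J}.$$

At least a third of the groups are eligible as $b$. So for some $t$, the churn is at least $1/(1152(R+1))$. ∎

*Proof of Proposition 5.* Take the path of Section 3.2 with $J=1$, $L=\lfloor k/2\rfloor$ and $t=0$, smoothed as above with $\sigma=1/n$. Let $\hat q$ be the barycenter returned by the empirical linear program. The algorithm outputs maps $g^0_{\psi_a}$ that almost surely agree with the program's transports on all but at most $k^2$ sample points per group (Xian et al., 2022, Section 4.2.2). Lemma 8 below, with $\tau=0$ and $w=1$, gives

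$$\mathbb E\|q_1(h)-\hat q\|_1\le C\sqrt{k/n}+2k^2/n.$$

Let $x$ be the vector whose block sums are the empirical block frequencies before smoothing. By Eq. (2), each coordinate of $x$ on the path is a difference of two independent empirical distribution functions, with mean $1/(2L)\ge1/k$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $x\ge0$ except with probability at most $4e^{-n/(2k^2)}$.

When $x\ge0$, the unsmoothed empirical instance is $r[x]$. The program's solution induces a fair classifier on it with regret at most $4\sigma$. Lemma 3 and Eq. (2) then give $|\hat q(i,+)-x(i,+)|\le24/n$ for all $i$.

Let $x'$ come from the second run, and put $Z=\sum_i|x(i,+)-x'(i,+)|$. Each difference is an average of $n$ bounded, centered i.i.d. variables with variance at most 1, so $\mathbb EZ^2\le k^2/n$. For at least $L/3$ indices, the distribution function of group 2 lies in $[1/4,3/4]$, and the variance is at least $3/8$. Comparing second and fourth moments for these indices gives $\mathbb EZ\ge ck/\sqrt n$.

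By Cauchy–Schwarz, restricting to the event $x,x'\ge0$ loses at most half of this lower bound when $n\ge Ck^2$. The churn is at least $\frac14\mathbb E\|q_1(h)-q_1(h')\|_1$, and hence at least

$$c\,k/\sqrt n-C\big(\sqrt{k/n}+k^2/n\big).$$

The first term dominates when $k$ and $n/k^2$ are large. ∎

## B Omitted Proofs from Section 4

### B.1 Uniform Convergence

**Lemma 8.** *Fix $\tau\ge0$ and write $g_\psi=g^\tau_\psi$. Let $(s_l,w_l)_{l\le N}$ be i.i.d., where $w_l\in[0,1]$ has mean $\bar w$ and is independent of $s_l$. Then each of the following is at most $C\sqrt{k/N}$:*

$$\mathbb E\sup_\psi\Big\|\frac1N\sum_lw_lg_\psi(s_l)-\bar w\,\mathbb E_sg_\psi(s)\Big\|_1,$$

$$\mathbb E\sup_{\psi,\psi'}\Big[\bar w\,\mathbb E_sd_{\rm TV}(g_\psi(s),g_{\psi'}(s))-\frac2N\sum_lw_l\,d_{\rm TV}(g_\psi(s_l),g_{\psi'}(s_l))\Big].$$

*Proof.* For $x\in\mathbb R^k$, let $y_\psi(x)=\arg\max_i(x_i+\psi_i)$, with ties going to the smallest index. If $y_\psi(x)=i\ne j=y_{\psi'}(x)$, then $(\psi'-\psi)_j>(\psi'-\psi)_i$. Summing over $N$ points shows that two such labelings with equal class counts coincide. So there are at most $\binom{N+k-1}{k-1}$ labelings, a count familiar from tropical geometry (Develin and Sturmfels, 2004).

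It follows that the families of sets $\{y_\psi\in T\}$, for $T\subseteq[k]$, and $\{y_\psi\ne y_{\psi'}\}$ have VC dimension $O(k)$. The same is true after intersecting them with a fixed event. The expected uniform deviation over either family is therefore at most $C\sqrt{k/N}$ (Vershynin, 2018, Theorem 8.3.23).

Apply this with $x=s+\tau\xi$, where $\xi$ has i.i.d. standard Gumbel coordinates, and with the event $\{U\le w\}$ for an independent $U$ uniform on $[0,1]$. Average out $\xi$ and $U$ by Jensen's inequality. Given $s$, the label $y_\psi(x)$ has law $g_\psi(s)$, which proves the first bound.

For the second, let $h=g_\psi(s)$, $h'=g_{\psi'}(s)$ and $\delta=d_{\rm TV}(h,h')$. It suffices to show that the two labels differ with probability in $[\delta,2\delta]$, a known property of this coupling (Daliri et al., 2024). The lower bound holds for any coupling, and the case $\tau=0$ is immediate. For $\tau>0$, both labels equal $i$ with probability

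$$\frac1{\sum_j\max\{h_j/h_i,\,h'_j/h'_i\}}\ge\frac{\min\{h_i,h_i'\}}{1+\delta}.$$

So they agree with probability at least $(1-\delta)/(1+\delta)\ge1-2\delta$. ∎

The last step also shows how to realize low churn in actual decisions. If each individual keeps one Gumbel vector across runs, the probability that their decision changes is at most twice the TV distance.

### B.2 Proof of Lemma 7

**Three or more groups.** The matrix $H^{1/2}KH^{1/2}$ is an orthogonal projection, so $KHK=K\preceq H^{-1}$. Since $\lambda D\preceq H$, we get $KDK\preceq H^{-1}/\lambda$. By Cauchy–Schwarz and Eq. (4),

$$\Sigma_a^2\le\frac1\lambda\Big(\sum_{i<j}\kappa^a_{ij}\Big)\operatorname{tr}(\mathcal L_aH_a^{-1})\le\frac k{2\lambda\tau}.$$

**Two groups.** Put $\kappa=(\kappa^1+\kappa^2)/2$, and let $\mathcal L$ be its Laplacian. Let $\bar H=\mathcal L+\lambda\operatorname{diag}p$ and $G=\bar H^{-1}$. Taking $Q\psi=(\psi,-\psi)$ gives $K=\frac12QGQ^\top$. Since $\kappa^a\le2\kappa$,

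$$\Sigma_a\le\sqrt2\sum_{i<j}\kappa_{ij}\Big(\sum_xp_x(G_{xi}-G_{xj})^2\Big)^{1/2}.$$

Let $v=G(e_i-e_j)$ and $R_{ij}=v_i-v_j$. Summing the coordinates of $\bar Hv=e_i-e_j$ gives $\sum_xp_xv_x=0$. So $v$ has a positive maximum and a negative minimum. At a maximizer $y$ we have $(\bar Hv)_y>0$, which forces $y=i$. Likewise the minimum is at $j$. Hence

$$|G_{xi}-G_{xj}|=|v_x|\le R_{ij}.$$

As in Foster's theorem (Foster, 1949), $\sum_{i<j}\kappa_{ij}R_{ij}=\operatorname{tr}(\mathcal LG)\le k$. By Cauchy–Schwarz,

$$\Sigma_a^2\le2k\sum_xp_x\ell_x,\qquad\text{where}\quad \ell_x:=\sum_{i<j}\kappa_{ij}|G_{xi}-G_{xj}|.\tag{6}$$

It remains to bound $\ell_x$, the total current caused by a unit source at $x$. Let $u=Ge_x$. Then $u>0$: at a nonpositive minimum $y$ we would have $(\bar Hu)_y<0$, unless $u\equiv0$. The vector $\nu_y=\lambda p_yu_y$ is a probability distribution, and $\mathcal Lu=e_x-\nu$.

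*First bound.* Sort the classes by decreasing $u$, and let $T$ be a proper initial segment. All current across this cut flows out of $T$, so

$$\sum_{i\in T,\,j\notin T}\kappa_{ij}|u_i-u_j|=(\mathcal Lu)(T)\le1.$$

Every edge crosses at least one of these $k-1$ cuts. Hence $\ell_x\le k$.

*Second bound.* We use the entropy method for random walks (see Benjamini et al., 2015). Testing $\mathcal Lu=e_x-\nu$ against $\ln(\lambda u)=\ln(\nu/p)$ gives

$$\sum_{i<j}\kappa_{ij}(u_i-u_j)(\ln u_i-\ln u_j)=\ln\frac{\nu_x}{p_x}-\mathrm{KL}(\nu\|p)\le\ln\frac1{p_x}.$$

By Eq. (4),

$$\sum_{i<j}\kappa_{ij}\frac{u_i+u_j}2\le\frac1{2\tau}\sum_ip_iu_i=\frac1{2\lambda\tau}.$$

The logarithmic mean is at most the arithmetic mean, so

$$(u_i-u_j)^2\le\frac{u_i+u_j}2\,(u_i-u_j)(\ln u_i-\ln u_j).$$

Cauchy–Schwarz now yields $\ell_x^2\le\ln(1/p_x)/(2\lambda\tau)$. The entropy of $p$ is at most $\ln k$, so $\sum_xp_x\ell_x\le\sqrt{\ln k/(2\lambda\tau)}$ by Jensen's inequality.

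Together the two bounds give $\sum_xp_x\ell_x\le\Gamma$, and Eq. (6) completes the proof. ∎

### B.3 Proof of Theorem 6

**Regret.** We first bound the offsets. By Eq. (3), $p_i/p_j$ is a weighted average of the ratios $h_{a,l}(i)/h_{a,l}(j)$. Since $|s_i-s_j|\le1$ on the simplex,

$$|\psi_{a,i}-\psi_{a,j}-\tau\ln(p_i/p_j)|\le1.$$

Averaging over $a$ and using $\sum_a\psi_a=0$ gives $|\tau\ln(p_i/p_j)|\le1$. Hence $|\psi_{a,i}-\psi_{a,j}|\le2$.

Let $h^*$ be an optimal fair classifier. The variational formula for the softmax gives

$$\langle s+\psi_a,h_a(s)\rangle\ge\langle s+\psi_a,h^*_a(s)\rangle-\tau\ln k.$$

Integrate and sum over $a$. The offset terms for $h^*$ cancel, and $\sum_a\langle\psi_a,p\rangle=0$, so

$$\mathrm{Err}(h)-\mathrm{Err}^*\le m\tau\ln k+\sum_a\langle\psi_a,q_a(h)-p\rangle\le m\tau\ln k+2\sum_ad_{\rm TV}(q_a(h),p).$$

Also $\mathrm{DPGap}(h)\le\sum_ad_{\rm TV}(q_a(h),p)$.

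Let $\tilde q_a=\sum_lw_{a,l}h_{a,l}/W_a$. By Eq. (3), $d_{\rm TV}(\tilde q_a,p)\le1-e^{-\lambda}\le\lambda$. The weights have mean $\bar w=1/3$. Since $\tilde q_a$ and $q_a(h)$ are probability vectors,

$$\bar w\|\tilde q_a-q_a(h)\|_1\le2\big\|(W_a/n)\tilde q_a-\bar wq_a(h)\big\|_1.$$

By Lemma 8, the right side has expectation at most $C\sqrt{k/n}$. This proves the regret bound.

**Churn, Step 1: Keep half of the sample.** Split $[n]$ into two parts, each of size at least $n/3$. Pass from one run to the other by replacing the scores and weights one part at a time. By the triangle inequality, it suffices to compare outputs $h,h'$ whose data agree on an index set $\mathcal I$ with $|\mathcal I|\ge n/3$, and whose scores outside $\mathcal I$ are independent.

Apply Lemma 8 to the common data of group $a$. The expected disagreement in that group is at most

$$C\sqrt{k/n}+\frac Cn\,\mathbb E\sum_{l\in\mathcal I}w_{a,l}\|h_a(s_{a,l})-h'_a(s_{a,l})\|_1.\tag{7}$$

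By Chebyshev's inequality, every group has common weight at least $n/18$, except with probability at most $Cm/n$. The exceptional event contributes at most $Cm/n$ to Eq. (7). Condition on common data outside this event. By Eq. (3), whatever the other scores and weights are,

$$c/n\le\beta_{b,l}\le C/n\quad\text{for all }b,l.\tag{8}$$

**Step 2: Interpolate between the runs.** For each group $b$ and index $l\notin\mathcal I$, draw an independent uniform sign $\zeta$. Call the first run's score $s^{\zeta}_{b,l}$ and the second run's score $s^{-\zeta}_{b,l}$. Put $z_{b,l}=\zeta\sqrt{w_{b,l}}$ and $z'_{b,l}=-\zeta\sqrt{w'_{b,l}}$. Conditional on all pairs $(s^+_{b,l},s^-_{b,l})$, each of the vectors $z,z'$ is uniform on a cube $[-1,1]^N$.

For any $z$, give $s^+_{b,l}$ the weight $\max\{z_{b,l},0\}^2$ and give $s^-_{b,l}$ the weight $\min\{z_{b,l},0\}^2$. Let $\psi(z)$ be the resulting minimizer. The two runs return $\psi(z)$ and $\psi(z')$. The weights are $C^1$ in $z$ and the Hessian is positive definite, so $\psi(z)$ is $C^1$ by the implicit function theorem. Differentiating the stationarity condition gives

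$$\frac{\partial\psi}{\partial z_{b,l}}=-2z_{b,l}\,\beta_{b,l}\,K\iota_bh_{b,l},$$

where $\beta_{b,l}$ and $h_{b,l}$ refer to the score selected by the sign of $z_{b,l}$.

Now use $z_{b,l}^2=w_{b,l}$, the inequality $hh^\top\preceq\operatorname{diag}h$ for $h\in\Delta_k$, and Eqs. (3) and (8). They give

$$\sum_{b}\sum_{l\notin\mathcal I}\frac{\partial\psi}{\partial z_{b,l}}\Big(\frac{\partial\psi}{\partial z_{b,l}}\Big)^{\!\top}\preceq\frac CnKDK.\tag{9}$$

**Step 3: Apply the Poincaré inequality.** For a standard Gaussian vector, a $C^1$ Lipschitz function satisfies $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|_2$ (Pisier, 1986). The uniform law on $[-1,1]^N$ is a $\sqrt{2/\pi}$-Lipschitz image of the Gaussian. So for $C^1$ functions on the cube, under any coupling of $z$ and $z'$,

$$\mathbb E|f(z)-f(z')|\le2\,\mathbb E\|\nabla f(z)\|_2.$$

Apply this to $f=h_{a,l}(i)$ for each $l\in\mathcal I$ and $i\in[k]$. The derivative of the softmax is

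$$\nabla_zh_{a,l}(i)=\frac1\tau\sum_{j\ne i}h_{a,l}(i)h_{a,l}(j)\,\nabla_z(\psi_{a,i}-\psi_{a,j}).$$

Note that $\tau^{-1}\le2(\tau^{-1}-\lambda)$. By Eqs. (4), (8) and (9), at every $z$ in the cube,

$$\frac1n\sum_{l\in\mathcal I}w_{a,l}\sum_i\|\nabla_zh_{a,l}(i)\|_2\le C\sum_{i<j}\kappa^a_{ij}\|\nabla_z(\psi_{a,i}-\psi_{a,j})\|_2\le\frac{C\,\Sigma_a}{\sqrt n}.$$

By Lemma 7, this is at most $C\sqrt{k\Gamma/n}$. Substituting into Eq. (7), using $\Gamma\ge1$, and averaging over the groups proves the churn bound. ∎
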